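# Tracking a Moving Target Requires Ill-Conditioned Gains: Sharp Limits for Hierarchical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative tracking algorithms propagate their estimates through known linear dynamics and correct them with local gradient steps. Guarantees for such steps assume non-expansive dynamics, which excludes a vehicle moving at constant velocity or acceleration. We ask whether better step sizes remove this restriction and, if not, how far from a scalar the step size must be.

Let $p$ be the size of the largest Jordan block of marginally stable dynamics on the unit circle, and suppose $p\ge2$. For hierarchical push-sum over packet-dropping links, we prove that the smallest limiting mean-square error over all time-varying matrix gains of condition number at most $\kappa$ is $\Theta(\kappa^{-1/(p-1)})$. In particular, no scalar step-size schedule is consistent. If the condition number may grow like $t^a$, the optimal rate is $t^{-\min\{1,a/(p-1)\}}$. If each agent has its own scalar step size, a vehicle can be tracked only when some agent measures position alone. The optimal rate is then $1/t$ for coupled sensors. For decoupled sensors the optimal exponent is $3^{1-p}$ whenever tracking is possible.

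## 1 Introduction

Networks of sensors and vehicles often have to follow a moving target over unreliable links. Mclaughlin, Ding, Erdogmus and Su [1] proposed a hierarchical algorithm for this task. Agents run robust push-sum inside sub-networks, and a parameter server occasionally connects the sub-networks. In every round each agent applies the dynamics matrix $A$ to its variables and takes a gradient step with a scalar step size.

The motivating state in [1] consists of the position, velocity and acceleration of a vehicle. Their convergence theorem, however, assumes that $A$ is positive semidefinite with $\|A\|\le1$. Such a target comes to rest exponentially fast, whereas the dynamics of a vehicle form a Jordan block.

One might expect a better schedule to close this gap, since the dynamics are known exactly and the sensors jointly see the whole state. We show that none does. Shrinking the error requires steps of a certain size, and a scalar step injects noise of that same size into the velocity estimate. The dynamics then integrate this noise into position error. The gain must therefore treat different directions very differently, and we determine by how much.

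**Contributions.**

- We characterize, up to constants, the condition number needed for mean-square error $1/\varphi(t)$: it is $\varphi(t)^{p-1}$ (Theorem 1). The lower bound covers every deterministic gain sequence, with no assumption on sign, symmetry, monotonicity or decay.
- We show that agent-dependent scalar step sizes can succeed only if some agent is blind to every growing mode (Theorem 2). Giving agents more sensors can thus destroy consistency.
- For vehicle dynamics with coupled or with decoupled sensors, we give necessary and sufficient conditions for consistency under such step sizes, together with the optimal exponents (Theorems 3 and 4).

## 2 Related Work

### 2.1 Gradient-based tracking

Hall and Willett [4] and Shahrampour and Jadbabaie [5] combine scalar gradient steps with known non-expansive dynamics. Error floors are known when the target has an unknown drift [6, 7]. Our target has no such drift, and the floor is caused by the gain.

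Internal-model methods track polynomial and oscillating minimizers with time-invariant filters [8]. Wu, Petersen and Shames [9] and Van Scoy and Bianchin [10] prove limits on their linear convergence rates. Those limits concern exact gradients and the condition number of the objective. Chen et al. [11] characterize the convergence of linear stochastic approximation with arbitrary scalar gains for a fixed limit.

### 2.2 Filtering and fault-tolerant algorithms

Gains graded as $T^{-1},T^{-2},\dots,T^{-p}$ are classical in target tracking [12, 13], and our construction for Theorem 1(b) uses this scaling. Entropy balances for linear filters appear in [14]. Stabilization by time-varying scalar feedback goes back to Brockett's problem [15], and negative step sizes are exploited in [16]. The running-sum mechanism is from [2], and the variant used here is from [3].

### 2.3 Comparison with previous work

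The closest results are the upper bounds of [1, 5], which exclude $p\ge2$, and the noiseless time-invariant lower bounds of [9, 10]. To our knowledge, no earlier result bounds the accuracy of all time-varying gains in terms of their conditioning. Our converse results are new even for a single agent. They combine an entropy balance, a Landau–Kolmogorov interpolation bound, and a Hardy-type inequality for the time scale on which the gains act.

## 3 Problem Formulation

### 3.1 System Model

There are $N$ agents, divided into $M$ strongly connected directed sub-networks with fixed edge sets and diameters at most $D^*$. Agent $j$ has out-degree $d_j$. Each sub-network has one designated agent, which communicates with the server every $\Gamma$ rounds, for some $\Gamma\ge1$.

### 3.2 Threat Model

Let $b_{jk}[t]\in\{0,1\}$ indicate whether link $(j,k)$ delivers in round $t$. The drop pattern is deterministic and otherwise arbitrary, subject to the following.

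**Assumption 1.** Every link delivers at least once in any $B$ consecutive rounds.

### 3.3 State Dynamics and Local Observation Models

The state $w^*[t]\in\mathbb R^d$ and the observations obey
$$w^*[t]=Aw^*[t-1],\qquad y_j[t]=H_jw^*[t]+\xi_j[t].$$
Put $K_j=H_j^\top H_j$ and $K=\sum_jK_j$.

**Assumption 2.** $K$ is positive definite. The noises have mean zero, are independent across agents and rounds, and satisfy $\sigma I\preceq\operatorname{Cov}\xi_j[t]\preceq\sigma' I$ with $\sigma>0$. The initial state is square integrable and independent of the noises, with $\operatorname{Cov}w^*[0]\succeq\sigma I$.

The random initial state is only a convenience. Our upper bounds hold for each fixed $w^*[0]$. Taking $w^*[0]$ uniform on $2d$ points shows that our lower bounds apply to any schedule meant to work for every fixed $w^*[0]$.

### 3.4 The Tracking Algorithm

As in [1], each link is represented by a virtual node that stores undelivered mass. One round of robust push-sum is the column-stochastic map $\bar{\mathbf M}[t]:x\mapsto x'$ defined by
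$$x_j^+=\frac{x_j}{d_j+1}+\sum_{k:\,(k,j)\text{ a link}}b_{kj}[t]\Big(x_{kj}+\frac{x_k}{d_k+1}\Big),$$
$$x_j'=\frac{x_j^+}{d_j+1},\qquad x_{jk}'=(1-b_{jk}[t])\Big(x_{jk}+\frac{x_j}{d_j+1}\Big)+\frac{x_j^+}{d_j+1}.$$
When $\Gamma$ divides $t$, the matrix $\mathbf F[t]$ replaces the entry of each designated agent by half of itself plus half of the mean over the designated agents. Otherwise $\mathbf F[t]=I$. Write $\mathbf M[t]=\mathbf F[t]\bar{\mathbf M}[t]$. The algorithm is
$$z[t]=(\mathbf F[t]\otimes I)\big((\bar{\mathbf M}[t]\otimes A)z[t-1]-v[t]\big),\qquad m[t]=\mathbf M[t]m[t-1],\qquad w_j[t]=\frac{z_j[t]}{m_j[t]},$$
where $v[t]$ vanishes on virtual nodes and
$$v_j[t]=G_j[t]H_j^\top\big(H_jw_j[t-1]-y_j[t-1]\big).$$
Initially, agents have mass $1$ and deterministic values, and virtual nodes are empty.

The *gains* $G_j[t]\in\mathbb R^{d\times d}$ may depend on the model and on the drop pattern, but not on the observations. The choice $G_j[t]=\eta[t]I$ gives Algorithm 2 of [1] without its projection step. We omit the projection because a moving vehicle leaves every compact set. The error is
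$$\mathcal E[t]=\max_j\mathbb E\|w_j[t]-w^*[t]\|^2.$$

Constants $c,C>0$ depend only on $A$, the $H_j$, $\sigma$, $\sigma'$ and the network parameters.

## 4 State Tracking with a Common Gain

The following standard bound holds for all gains.

**Proposition 1.** For every eigenvalue $\lambda$ of $A$,
$$\mathcal E[t]\ge \frac{c|\lambda|^{2t}}{1+\sum_{r<t}|\lambda|^{2r}}.$$

Thus tracking is impossible if the spectral radius $\rho(A)$ exceeds $1$. If $\rho(A)<1$, zero gains suffice. From now on we assume $\rho(A)=1$, in which case $1/t$ is the best conceivable rate.

Let $\Pi$ be the spectral projection onto the subspace $V$ of the eigenvalues of modulus one. Write $A=Ue^J$, where $U$, $J$ and $\Pi$ commute, $U$ is diagonalizable on $V$, and $J$ is nilpotent and vanishes on $\ker\Pi$. The *order* $p$ of the target is the least positive integer with $J^p=0$. It equals the size of the largest Jordan block on the unit circle.

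A *profile* is a nondecreasing function $\varphi>0$ such that $\varphi(t)\le t$ and $\varphi(t)/t$ is nonincreasing. Examples are $\min\{t,1/\epsilon\}$ and $t^a$ with $0\le a\le1$. Let $\kappa(G)$ be the ratio of the extreme singular values of $G$, with $\kappa(0)=1$.

**Theorem 1.** Let all agents use a common gain $G[t]$, and let $\varphi$ be a profile.

(a) If $\mathcal E[t]\le1/\varphi(t)$ for all large $t$, then
$$\limsup_{t\to\infty}\frac{\kappa(G[t])}{\varphi(t)^{p-1}}\ge c.$$

(b) If $\varphi\ge1$, there is a gain sequence, independent of the drop pattern, such that
$$\kappa(G[t])\le C\varphi(t)^{p-1}\ \text{ for all }t,\qquad \limsup_{t\to\infty}\varphi(t)\mathcal E[t]\le C.$$
For $p=1$ it is a scalar sequence times a fixed invertible matrix.

Applying the theorem to the profiles $\min\{t,\Lambda t^b\}$, together with Proposition 1, gives the following.

**Corollary 1.** Let $p\ge2$.

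1. For every sufficiently large $\kappa$,
$$c\,\kappa^{-1/(p-1)}\ \le\ \inf_{G:\ \sup_t\kappa(G[t])\le\kappa}\ \limsup_{t\to\infty}\mathcal E[t]\ \le\ C\kappa^{-1/(p-1)}.$$
The lower bound holds for every $\kappa\ge1$.
2. Among gains with $\kappa(G[t])=O(t^a)$, where $a>0$, error $O(t^{-\min\{1,a/(p-1)\}})$ is attainable, and no smaller order is.

**Remark 1.** Consider gains $\eta[t]G_0$ with a fixed invertible preconditioner $G_0$. For an arbitrary matrix $A$, some such gain achieves $\mathcal E[t]\to0$ if and only if $\sup_t\|A^t\|<\infty$. In particular, the algorithm of [1] cannot track a constant-velocity target with any schedule. Taking the gradient step before applying invertible dynamics, which corresponds to $G_0=A$, does not help.

## 5 State Tracking with Local Step Sizes

We now keep the steps scalar but let them differ between agents, so that $G_j[t]=\eta_j[t]I$ with $\eta_j[t]\in\mathbb R$. Call agent $j$ *blind* if $H_j\ne0$ and $JH_j^\top=0$. The corrections made by a blind agent generate only bounded trajectories.

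**Theorem 2.** If $p\ge2$ and no agent is blind, then $\limsup_t\mathcal E[t]\ge c$ for all local step sizes.

The *kinematic model* has $d=p\ge2$ and $A=e^J$, where $J\mathbf e_1=0$ and $J\mathbf e_i=\mathbf e_{i-1}$ for $i\ge2$. Its coordinates are position, velocity, acceleration, and so on. Here a blind agent is one that measures position alone.

**Theorem 3 (coupled sensors).** In the kinematic model, suppose that $(K_j)_{p1}\neq0$ for some $j$. Local step sizes with $\mathcal E[t]\to0$ exist if and only if some agent measures position alone. In that case they can be chosen so that $\mathcal E[t]=O(1/t)$.

When $K_j\neq0$ is diagonal, call the largest $i$ with $(K_j)_{ii}>0$ the *level* of agent $j$.

**Theorem 4 (decoupled sensors).** In the kinematic model, suppose that every $K_j$ is diagonal. Local step sizes with $\mathcal E[t]\to0$ exist if and only if each of $1,\dots,p$ is the level of some agent. In that case they can be chosen so that $\mathcal E[t]=O(t^{-3^{1-p}})$, and no choice achieves $O(t^{-a})$ with $a>3^{1-p}$.

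**Remark 2.** For $p=2$, Theorems 3 and 4 cover all sensor configurations. A constant-velocity target can be tracked exactly when some agent measures position alone, and the optimal exponent is either $1$ or $1/3$.

## 6 Example

For the position–velocity–acceleration model, $p=3$, the results read as follows.

| Gains | Sensors | Best mean-square error |
|---|---|---|
| One scalar step size | any | does not tend to zero |
| Common, $\kappa(G[t])\le\kappa$, $\kappa$ large | any | $\Theta(\kappa^{-1/2})$ |
| Common, $\kappa(G[t])=O(t^a)$ | any | order $t^{-\min\{1,a/2\}}$ |
| Local scalars | no position-only agent | does not tend to zero |
| Local scalars | a position-only agent, and one with $(K_j)_{31}\ne0$ | order $1/t$ |
| Local scalars | three agents, one for each coordinate | $O(t^{-1/9})$, exponent optimal |

In the last two rows, adding a speedometer to each position-only agent makes every schedule inconsistent.

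## 7 Conclusion

The restriction to bounded trajectories in gradient-based tracking is a limitation of scalar steps. Each additional order of motion multiplies the required condition number by the inverse of the desired mean-square error. A network can supply the necessary anisotropy through agents with limited sensors, although at a slow rate when the sensors are decoupled. We have not treated gains that depend on the observations. The classification of local step sizes also remains open for $p\ge3$ when the sensors satisfy neither Theorem 3 nor Theorem 4.

## Appendix A. Hierarchical Consensus and the Error Dynamics

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. A constant $C_0$ may depend on everything except time.

### A.1 Matrix Representation

**Lemma 1.** Every agent satisfies $c\le m_j[t]\le N$. There is $q<1$ such that $\|\mathbf M[t]\cdots\mathbf M[r+1]x\|\le Cq^{t-r}\|x\|$ whenever $\mathbf 1^\top x=0$.

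*Proof.* This is the usual argument [1, 3]. The positive entries of $\mathbf M[t]$ are bounded below, and agents have self-loops. Within $(2D^*+1)B+\Gamma$ rounds, mass at any node can reach its designated agent, cross the server, and reach any agent. So in each product of that length, every row indexed by an agent is bounded below entrywise. Doeblin's argument gives the contraction. The row bound gives the lower bound on the masses, with self-loops covering the first rounds. The total mass is $N$. ∎

Let $\zeta[t]=z[t]-m[t]\otimes w^*[t]$, so that $w_j-w^*=\zeta_j/m_j$. Then
$$\zeta[t]=(\mathbf M[t]\otimes A)\zeta[t-1]+(\mathbf F[t]\otimes I)\iota[t],\qquad \iota_j[t]=G_j[t]H_j^\top\Big(\xi_j[t-1]-\frac{H_j\zeta_j[t-1]}{m_j[t-1]}\Big).$$
Let $H$ and $\xi$ stack the $H_j$ and the $\xi_j$. Define
$$L[t]=\big[G_1[t]H_1^\top\ \cdots\ G_N[t]H_N^\top\big],\qquad \ell_t=\|L[t]\|,\qquad \bar L[t]=\Pi L[t]/N.$$
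Split the error as $\zeta=m\otimes u+s$, where $u=N^{-1}\Pi\sum_a\zeta_a$ and the sum includes the virtual nodes. With $f=(H_js_j/m_j)_j$,
$$u[t]=(A-\bar L[t]H)u[t-1]+\bar L[t]\big(\xi[t-1]-f[t-1]\big).\tag{1}$$

The remainder $s$ lies in $\ker(\mathbf 1^\top\otimes\Pi)$. It evolves under $\mathbf M[t]\otimes A$, with an input in the same subspace of norm at most $C\|\iota[t]\|$. That subspace is the sum of $\mathbf 1^\perp\otimes V$ and the vectors with all blocks in $\ker\Pi$. On the first part, Lemma 1 beats the polynomial growth of $A^n$. On the second, $A^n$ decays geometrically. After enlarging $q<1$, we get
$$\|s[t]\|_2\le Cq^{t-a}\|s[a]\|_2+C\sum_{r=a+1}^tq^{t-r}\|\iota[r]\|_2.\tag{2}$$

Choose a basis of the complexification of $V$, closed under conjugation, made of chains $v_1,\dots,v_n$ with $Uv_i=\lambda v_i$, $Jv_1=0$ and $Jv_i=v_{i-1}$. For $T\ge1$, define the real matrix $\Delta_T$ by $\Delta_Tv_i=T^{i-1}v_i$ and $\Delta_T=I$ on $\ker\Pi$. Then
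$$\Delta_TA\Delta_T^{-1}=Ue^{J/T},\qquad\|\Delta_T^{-1}\|\le C,\qquad\|\Delta_T\|\le CT^{p-1}.$$
Inequality (2) remains valid, uniformly in $T$, when every block of $s$ and $\iota$ is multiplied by $\Delta_T$.

### A.2 Auxiliary Lemmas

**Lemma 2.** The covariance $P_t$ of $u[t]$ is positive definite on $V$.

*Proof.* Take $0\ne x\in V$. Then $x^\top u[t]$ is an affine function of the observations, minus $x^\top\Pi A^tw^*[0]$. If its variance were zero, the coefficient of every noise variable would vanish, and hence so would that of every observation. But $x^\top\Pi A^tw^*[0]$ has positive variance, because $A$ is invertible on $V$. ∎

**Lemma 3.** Let $\varphi$ be a profile and put $\epsilon_t=\varphi(t)^{-1/2}$. Suppose that $\mathcal E[t]\le\epsilon_t^2\le1$ for all large $t$. Then, for all large $t$,
$$\ell_t+\|u[t]\|_2+\|s[t]\|_2\le C\epsilon_t,\qquad\|\iota[t]\|_2\le C\ell_t.$$

*Proof.* We have $\|\zeta_j[t]\|_2\le N\epsilon_t$ for each agent. The matrix $\mathbf F[t]$ mixes only agents, and $\|\mathbf F[t]^{-1}\|\le2$. So the agents' errors just before fusion are also at most $C\epsilon_t$. That of agent $j$ equals $G_j[t]H_j^\top\xi_j[t-1]$ plus an independent variable. Hence $\ell_t\le C\epsilon_t$, and clearly $\|\iota[t]\|_2\le C\ell_t$. Since $\epsilon_r/\epsilon_t\le1+t-r$ for $r\le t$, and $\epsilon_t\ge t^{-1/2}$, inequality (2) bounds $s$. Finally, $u=(\zeta_j-s_j)/m_j$. ∎

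### A.3 Proof of Proposition 1

Up to a constant vector, an agent's error is $(W\mathcal O-A^t)w^*[0]+W\Xi$. Here $\mathcal O$ stacks $HA^r$ for $r<t$, $\Xi$ stacks the noises, and $W$ is deterministic. Therefore
$$\mathcal E[t]\ge\sigma\big(\|W\mathcal O-A^t\|^2+\|W\|^2\big).$$
For a unit eigenvector $x$ with eigenvalue $\lambda$, we have $|\lambda|^t\le\|W\mathcal O-A^t\|+\|W\|\|\mathcal Ox\|$ and $\|\mathcal Ox\|^2\le C\sum_{r<t}|\lambda|^{2r}$. Apply the Cauchy–Schwarz inequality. ∎

## Appendix B. Lower Bounds

### B.1 The Entropy Balance

**Proposition 2.** Let $1\le k<p$. There is a constant $\delta>0$ with the following property. For every profile $\varphi$ and all gains $G_j[t]$, writing $\theta_t=\delta\varphi(t)$, the conditions
$$\theta_t\ge1,\qquad\mathcal E[t]\le1/\varphi(t),\qquad\ell_t\le\theta_t^k\|J^kL[t]\|\tag{3}$$
cannot hold for all large $t$.

*Proof.* Suppose that they do, and put $\epsilon_t=\varphi(t)^{-1/2}$. Then $\epsilon_t^2=\delta/\theta_t\le\delta$. Choose $t_0$ so large that (3) and Lemma 3 apply from $t_0$ on. The constants $c,C$ below do not depend on $\delta$, which we take sufficiently small.

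**Step 1: the local time scale.** Define
$$\Lambda_t(T)=\sum_{i=0}^{p-1}T^i\|J^i\Pi L[t]\|.$$
Let $T_t$ be the largest integer $T\le t$ with $\sum_{r=t+1}^{t+T}\Lambda_r(T)\le1$, and put $R_t=\Lambda_t(T_t)$. Since $\ell_r\le C\sqrt\delta$, we may assume $T_t\ge p$. We claim that
$$\|J^iu[t]\|_2\le C\epsilon_tT_t^{-i}\qquad(0\le i<p).\tag{4}$$

Let $\mathcal F_t$ be generated by $w^*[0]$ and $\xi[0],\dots,\xi[t-1]$. For $0\le n\le T_t$, equation (1) gives
$$A^nu[t]=\mathbb E\big[u[t+n]\mid\mathcal F_t\big]+\sum_{r=t+1}^{t+n}A^{t+n-r}\bar L[r]\;\mathbb E\big[Hu[r-1]+f[r-1]\mid\mathcal F_t\big].$$
Here $\|A^{t+n-r}\bar L[r]\|\le C\Lambda_r(T_t)$. By Lemma 3 and the definition of $T_t$, we obtain $\|A^nu[t]\|_2\le C\epsilon_t$. The powers of $U^{-1}$ are bounded on $V$, so also $\|e^{nJ}u[t]\|_2\le C\epsilon_t$.

Take $h=\lfloor T_t/p\rfloor\ge T_t/(2p)$. By inverting a Vandermonde matrix, each $(hJ)^i$ is a fixed linear combination of $e^{nhJ}$ for $0\le n<p$. This proves (4).

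**Step 2: entropy produced by the noise.** Let $B_t=(A-\bar L[t]H)|_V$ and $\alpha_t=2\|f[t-1]\|_2^2/\sigma$. By Lemma 3, $\alpha_t\le C\delta\le1/2$. For $\alpha>0$ we have
$$\operatorname{Var}(X-Y)\ge(1-\alpha)\operatorname{Var}X-\alpha^{-1}\operatorname{Var}Y.$$
Apply this to (1), using that $\xi[t-1]$ is independent of $\mathcal F_{t-1}$. It gives
$$P_t-\tfrac\sigma2\bar L[t]\bar L[t]^\top\succeq(1-\alpha_t)B_tP_{t-1}B_t^\top,$$
and this is immediate when $\alpha_t=0$.

The determinant of the left side is at most
$$\det P_t\cdot\exp\big(-\tfrac\sigma2\operatorname{tr}(\bar L[t]^\top P_t^{-1}\bar L[t])\big).$$
Moreover,
$$\|J^i\bar L[t]\|^2\le\|J^iP_t^{1/2}\|^2\,\|P_t^{-1/2}\bar L[t]\|^2\le\|J^iu[t]\|_2^2\,\operatorname{tr}(\bar L[t]^\top P_t^{-1}\bar L[t]).$$
By (4), the trace is therefore at least $cR_t^2/\epsilon_t^2=c\theta_tR_t^2/\delta$. Since $|\det A|_V|=1$ and $\ell_t$ is small, $\log|\det B_t|\ge-C\|\Pi L[t]\|$.

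Inequality (2), Lemma 3 and Young's convolution inequality give $\sum\alpha_t\le C_0+C\sum\ell_t^2$. Here and below, sums without limits run over $t_0<t\le b$. Thus
$$\log\det P_b\ge-C_0+\frac c\delta\sum\theta_tR_t^2-C\sum\big(\|\Pi L[t]\|+\ell_t^2\big).\tag{5}$$

**Step 3: entropy removed by the gain.** We claim that
$$\|\Pi L[t]\|+\ell_t^2\le C\theta_t(R_t^2+T_t^{-2}).\tag{6}$$
If $T_t\ge\theta_t$, then (3) gives $\ell_t\le(\theta_t/T_t)^kR_t\le\theta_tR_t/T_t$, and the left side of (6) is at most $C\ell_t$. If $T_t<\theta_t$, then $\|\Pi L[t]\|\le R_t\le\theta_tR_t/T_t$ and $\ell_t^2\le C/\theta_t\le C\theta_t/T_t^2$. In both cases, use $2R_t/T_t\le R_t^2+T_t^{-2}$.

**Step 4: a Hardy-type inequality.** We show that, for arbitrarily large $b$,
$$\sum\theta_tT_t^{-2}\le C\sum\theta_t(R_t^2+t^{-2}).\tag{7}$$

Start from $a_0=t_0$. Given $a=a_n$, let $a_{n+1}$ be the first time $r\in(a,a+T_a+1]$ with $T_r<T_a/2$. If such a time exists, call the window *short*. Otherwise put $a_{n+1}=a+T_a+1$ and call the window *full*.

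Let $\beta_n=\theta_a/T_a$. On $[a_n,a_{n+1})$ we have $T_t\ge T_a/2$ and $\theta_t\le3\theta_a$. So these times contribute at most $C\beta_n$ to the left side of (7). For a full window, the same holds with $a_{n+1}$ included.

For a short window, $\beta_n\le\beta_{n+1}/2$. For a full window, we claim that
$$\beta_n\le C\sum_{a_n<r\le a_{n+1}}\theta_r(R_r^2+r^{-2}).\tag{8}$$
If $T_a=a$, the terms $r^{-2}$ suffice. If $T_a<a$, maximality of $T_a$ gives $\sum_r\Lambda_r(T_a+1)>1$ over the window. Also $T_r\ge(T_a+1)/4$ there, so $\sum_rR_r>4^{-p}$. By Cauchy–Schwarz, $\sum_rR_r^2\ge c/T_a$, which proves (8).

The $T_t$ are positive integers, so a run of short windows must end. Let $b$ be the endpoint of a full window. Each run of short windows before $b$ has total $\beta$ at most that of the full window following it. Summing (8) proves (7).

**Step 5: conclusion.** Combine (5), (6) and (7). For small $\delta$, and for $b$ as in Step 4,
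$$\log\det P_b\ge-C_0+\sum\theta_tR_t^2-C\sum\theta_tt^{-2}.\tag{9}$$
Since $\varphi(t)\le\min\{t,\varphi(b)\}$, the last sum is at most $\delta(\log\varphi(b)+3)$. On the other hand, Lemma 3 gives $\log\det P_b\le C-\log\varphi(b)$. For small $\delta$, it follows that
$$\tfrac12\log\varphi(b)+\sum\theta_tR_t^2\le C_0.$$

Thus $\varphi$ is bounded and $\sum_t\theta_tR_t^2<\infty$. By (7), $T_t\to\infty$, and by (4), $\|Ju[t]\|_2\to0$. Since $J\neq0$ on $V$ and $P_t$ is bounded, $\det P_t\to0$. But (9) now bounds $\log\det P_b$ from below along arbitrarily large $b$. This is a contradiction. ∎

### B.2 Proof of Theorem 1(a)

The case $p=1$ is trivial. For $p\ge2$, we have $L[t]=G[t]H^\top$, and $H^\top$ has full row rank. Hence $\|J^{p-1}L[t]\|$ is at least $c$ times the smallest singular value of $G[t]$. So there is a constant $C_1\ge1$ with
$$\ell_t\le C_1\kappa(G[t])\,\|J^{p-1}L[t]\|$$
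whenever $\kappa(G[t])$ is finite. If the limit superior in the theorem were below $\delta^{p-1}/C_1$, then (3) would hold with $k=p-1$ for all large $t$. This contradicts Proposition 2. ∎

### B.3 Proof of Theorem 2

With no blind agent,
$$\|JL[t]\|\ge\max_j|\eta_j[t]|\,\|JH_j^\top\|\ge\ell_t/C_1$$
for a constant $C_1\ge1$. Proposition 2, with $k=1$ and $\varphi(t)=\min\{t,C_1/\delta\}$, gives $\limsup_t\mathcal E[t]\ge\delta/C_1$. ∎

## Appendix C. Upper Bounds and the Kinematic Model

### C.1 A Block Estimate

Given a profile $\varphi\ge1$ and an integer $T_*$, divide time into blocks $(t_n,t_{n+1}]$, starting at $t_0=1$, with lengths
$$\tau_n=\max\{T_*,\lceil\varphi(t_n)\rceil\}.$$
Then $\varphi(t_{n+1})\le\varphi(t_n)+\tau_n\le2\tau_n$, so $\tau_n\le\tau_{n+1}\le2\tau_n$. Put $\omega=\sup_{1\le x\le2}\|\Delta_x\|$.

**Lemma 4.** Suppose that every sufficiently late block, of length $T$, satisfies the following.

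1. $\|\Delta_TL[t]\|\le C_1/T$ throughout the block.
2. The ordered product $\Phi$ of the matrices $\Delta_T(A-\bar L[t]H)\Delta_T^{-1}$ over the block has norm at most $1/(8\omega)$ on $V$.

If $T_*$ is large enough in terms of $C_1$, then $\limsup_t\varphi(t)\mathcal E[t]\le C$, where $C$ may depend on $C_1$. The error is still $O(1/\varphi)$ if $\zeta$ receives in every round an extra input whose $\Delta_T$-scaled norm $\|\cdot\|_2$ is $O(T^{-3/2})$.

*Proof.* Consider a block $(a,a+T]$, and let hats denote scaling by $\Delta_T$. Put $W=\|\hat u[a]\|_2+\|\hat s[a]\|_2$.

Without gains, the scaled propagators are
$$(\mathbf M[t]\cdots\mathbf M[r+1])\otimes U^{t-r}e^{(t-r)J/T},$$
and these are bounded within the block. The scaled feedback terms have norm $O(1/T)$. By Gronwall's inequality, the closed-loop propagators are bounded too. The scaled noise terms are uncorrelated and of size $O(1/T)$. Hence, throughout the block,
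$$\|\hat\zeta[t]\|_2\le C(W+T^{-1/2}).\tag{10}$$

Consequently $\|\hat\iota[t]\|_2\le C(W+1)/T$, and (2) gives
$$\|\hat s[t]\|_2\le Cq^{t-a}W+C(W+1)/T.$$
Substituting this into (1) yields
$$\|\hat u[a+T]-\Phi\hat u[a]\|_2\le CW/T+CT^{-1/2}.$$
By the triangle inequality, the extra input adds only $O(T^{-1/2})$ to the bounds on $\hat\zeta$ and $\hat u$, and $O(T^{-3/2})$ to the bound on $\hat s$.

Changing to the scale of the next block costs a factor of at most $\omega$. For large $T_*$, the values of $W$ at successive blocks therefore satisfy
$$W_{n+1}\le W_n/4+C\tau_n^{-1/2}.$$
Since $\tau_{n+1}\le2\tau_n$, we get $\limsup_n\tau_n^{1/2}W_n\le C$. The claim follows from (10) and Lemma 1. ∎

### C.2 Proof of Theorem 1(b)

Fix $\gamma>0$. Define a real invertible matrix $X$ to be the identity on $\ker\Pi$. On each chain $v_1,\dots,v_n$ with eigenvalue $\lambda$, set
$$Xv_1=\lambda\sum_{i=1}^n\binom ni\gamma^iv_i,\qquad Xv_i=\lambda v_i\quad(i\ge2).$$
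Put $G[1]=0$. In a block of length $T$, use
$$G[t]=\frac NT\Delta_T^{-1}XK^{-1}.$$
Then $\kappa(G[t])\le CT^{p-1}\le C\varphi(t)^{p-1}$, and condition 1 of Lemma 4 holds.

On a chain, the matrix in condition 2 equals
$$\lambda e^{J/T}-X\Delta_T^{-1}/T=\lambda\big(I+Q/T+O(T^{-2})\big).$$
Here $Q$ has ones on the superdiagonal and first column $\big(-\binom ni\gamma^i\big)_{i}$, so its characteristic polynomial is $(x+\gamma)^n$. The product over the block is $\lambda^T(e^Q+O(1/T))$. The entries of $e^Q$ are $e^{-\gamma}$ times polynomials in $\gamma$. Choose $\gamma$ large, then $T_*$ large, and apply Lemma 4. For $p=1$ we have $\Delta_T=I$, which gives the last assertion. ∎

### C.3 Proof of Theorem 3

Necessity is Theorem 2. For sufficiency, let agent $j$ measure position alone and let $(K_k)_{p1}\ne0$. These agents are distinct. Take $\varphi(t)=t$, and note that $\Delta_T=\operatorname{diag}(1,T,\dots,T^{p-1})$.

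For step functions $\alpha,\beta$ on $[0,1]$, use in round $n$ of a block of length $T$ the step sizes
$$\eta_j=\frac{N\alpha(n/T)}{T(K_j)_{11}},\qquad\eta_k=\frac{N\beta(n/T)}{T^p(K_k)_{p1}}.$$
All other step sizes are zero. Condition 1 of Lemma 4 holds. As $T\to\infty$, the product $\Phi$ tends to the time-one map of
$$\dot x=\big(J-\alpha(\tau)\mathbf e_1\mathbf e_1^\top-\beta(\tau)\mathbf e_p\mathbf e_1^\top\big)x.$$
It suffices to make this map arbitrarily small.

Narrow pulses of $\beta$ approximate any shear $I+g\,\mathbf e_p\mathbf e_1^\top$. Narrow pulses of $\alpha$ with large area approximate the projection $I-\mathbf e_1\mathbf e_1^\top$. We show that, in any time interval, free motion and shears can take a given nonzero vector to $\mathbf e_1$. Following this by the projection lowers the rank of any nonzero matrix. After $p$ such stages, each of length $1/p$, the product is zero.

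Under free motion, the position of the given vector is a nonzero polynomial $\pi(\tau)$ of degree less than $p$. Choose times $\tau_0<\dots<\tau_p$ in the interval with $\pi(\tau_0)\ne0$. Adding $g_l\mathbf e_p$ to the state at each time $\tau_l$ makes the position
$$x_1(\tau)=\pi(\tau)+\sum_{l=0}^pg_l\frac{(\tau-\tau_l)_+^{p-1}}{(p-1)!}.$$
The polynomials $(\tau-\tau_l)^{p-1}$ span all polynomials of degree less than $p$. So we can arrange that $x_1\equiv1$ after $\tau_p$, which means that the state is $\mathbf e_1$.

The B-spline with these knots is a combination of the same truncated powers. It is positive on $(\tau_0,\tau_p)$ and zero elsewhere [17]. After adding a generic multiple of it, we have $x_1(\tau_l)\ne0$ for every $l$. Each addition is then realized by the shear with $g=g_l/x_1(\tau_l)$. ∎

### C.4 Proof of Theorem 4

The matrix $A$ is upper triangular and the $K_j$ are diagonal. Hence coordinates $i,\dots,p$ of the errors form an autonomous instance of the algorithm, of order $p-i+1$.

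**Necessity.** Level $p$ occurs because $K$ is positive definite. If some level $i<p$ is missing, the instance on coordinates $i,\dots,p$ has no blind agent. Theorem 2 applies to it.

**Achievability.** Put $a_i=3^{i-p}$. For each $i$, give one agent of level $i$ the step size $\gamma t^{-a_i}$, where $\gamma$ is large. Give the remaining agents step size zero.

We show by downward induction that coordinate $i$ of $\zeta[t]$ has norm $\|\cdot\|_2$ of order at most $t^{-a_i/2}$. This coordinate is a scalar instance with $A=1$ and nonnegative gains, the largest of which has order $\gamma t^{-a_i}$. The higher coordinates, if there are any, supply an input of norm $O(t^{-3a_i/2})$. Take $\varphi(t)=t^{a_i}$. On late blocks, condition 1 holds, $0\le\Phi\le e^{-c\gamma}$, and the input is $O(T^{-3/2})$. Lemma 4 completes the induction.

**Optimality.** By linearity, replacing every noise covariance by $\sigma I$ can only lower the error, so we make this replacement. The coordinates of $H_j^\top\xi_j$ are then uncorrelated.

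*Claim.* If $p\ge2$ and $\mathcal E[t]=O(t^{-a})$ with $0<a<1$, then the instance on coordinates $2,\dots,p$ has error $O(t^{-3a})$.

The claim proves optimality. Indeed, suppose that some $a>3^{1-p}$ were attainable, and decrease it so that $3^{p-2}a<1$. Applying the claim $p-1$ times gives error $o(1/t)$ for the last coordinate. This contradicts Proposition 1 for that scalar instance.

To prove the claim, put $\epsilon_t=t^{-a/2}$ and $T_t=\delta^2t^a$, where $\delta$ is small. The implied constants below may depend on the schedule but not on $\delta$. By Lemma 3, $\ell_t$ and $\|\zeta[t]\|_2$ are $O(\epsilon_t)$.

*Step 1: the gains are small over $T_t$ rounds.* Consider the part of coordinate $i$ of $\zeta$ produced by coordinate $i$ of the noises $H_j^\top\xi_j$. It is orthogonal to the remaining part, so it is $O(\epsilon_t)$. It obeys the scalar recursion with $A=1$. Let $u'$ be its network average, and let $\ell_{t,i}$ be the norm of row $i$ of $L[t]$. Then
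$$\mathbb Eu'[t]^2-\mathbb Eu'[t-1]^2\ge c\,\ell_{t,i}^2-O(\ell_t\epsilon_t^2).$$
Sum over $i$ and over the rounds $t<r\le t+T_t$. With $S=\sum_r\ell_r$, this gives
$$S^2/T_t\le\sum_r\ell_r^2\le O(\epsilon_t^2)(1+S).$$
Hence $S=O(\delta)$.

*Step 2: the position controls the scaled average.* Write
$$Y_t=\|\Delta_{T_t}u[t]\|_2,\qquad Z_t=\|(I\otimes\Delta_{T_t})s[t]\|_2.$$
The $K_j$ commute with $\Delta_{T_t}$. So, by Step 1, the scaled feedback terms over the window have total norm $O(\delta)$. For $0\le n\le T_t$, Gronwall's inequality gives
$$\big\|\mathbb E\big[\Delta_{T_t}u[t+n]\mid\mathcal F_t\big]-e^{nJ/T_t}\Delta_{T_t}u[t]\big\|_2\le O(\delta)(Y_t+Z_t).$$
The first coordinate is not scaled, so that of the conditional expectation is $O(\epsilon_t)$. The first coordinates of $e^{nJ/T_t}x$, at $p$ values of $n$ spaced $\lfloor T_t/p\rfloor$ apart, determine $x$ with a bounded constant. Therefore
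$$Y_t\le O(\epsilon_t)+O(\delta)(Y_t+Z_t).\tag{11}$$

*Step 3: the scaled average controls the remainder.* Fresh noise enters (1) directly, so $\|\Delta_{T_r}L[r]\|=O(Y_r)$. Once $r\ge t_0$ is large enough that $\ell_r\le\delta$, the innovation $\iota[r]$ scaled by $\Delta_{T_r}$ has norm at most
$$O(Y_r)+O(\delta)(Y_{r-1}+Z_{r-1}).$$
Apply (2) at scale $T_t$. Passing from $(T_r,\epsilon_r)$ to $(T_t,\epsilon_t)$ costs a polynomial in $t-r$, which is summable against $q^{t-r}$.

Let $Y^*$ and $Z^*$ be the maxima of $Y_t/\epsilon_t$ and $Z_t/\epsilon_t$ over $t_0\le t\le b$. Together with (11), we obtain
$$Y^*\le O(1)+O(\delta)(Y^*+Z^*),\qquad Z^*\le C_0+O(Y^*)+O(\delta)(Y^*+Z^*).$$
For small $\delta$, both maxima are bounded independently of $b$. Thus coordinates $2,\dots,p$ of $\zeta[t]$ have norm $O(\epsilon_t/T_t)=O(t^{-3a/2})$, which proves the claim. ∎
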